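# A Derivative-Free Proof of the Semi-Instrument Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In an additive causal model, a semi-instrument is an exogenous variable whose direct effect on the outcome is a linear function of its direct effect on the treatment. Chu, Scheines and Spirtes (2001) characterize this property by two observable conditions, one on a conditional mean and one on a conditional variance. We give a short, complete proof of their characterization. One variance identity merges the two conditions into a single equation, and a subtraction solves that equation. No smoothness is needed. The original argument tacitly assumes that the effect on the treatment ranges over an interval. We show that the printed statement is false without some such assumption, and we also prove what holds when the assumption is dropped.

## 1 INTRODUCTION

To estimate the effect of $X$ on $Y$ in the presence of unmeasured common causes, one often uses a variable $Z$ that influences $Y$ only through $X$. It is therefore useful to know when the data can reveal a direct influence of $Z$ on $Y$. Consider the additive model

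$$X=f(Z)+\epsilon_X, \tag{1}$$
$$Y=s(X)+g(Z)+\epsilon_Y, \tag{2}$$
$$E[\epsilon_Y\mid\epsilon_X]=h(\epsilon_X), \tag{3}$$

where $Z$ is independent of $(\epsilon_X,\epsilon_Y)$ and the two errors may be dependent. The defining property of a semi-instrument is:

**(L)** $g(Z)=af(Z)+b$ for some real numbers $a,b$.

The two observable conditions are:

**(C1)** $E[Y\mid X,\epsilon_X]$ is a function of $X$ plus a function of $\epsilon_X$.

**(C2)** $\mathrm{Var}(Y\mid Z,\epsilon_X)=\mathrm{Var}(Y\mid E[X\mid Z],\epsilon_X)$.

Theorem 1 of Chu et al (2001) asserts that (C1) and (C2) together are equivalent to (L), provided that $(X,\epsilon_X)$ has a joint density and $f,g,s,h$ are differentiable.

Throughout, functions are Borel and equalities between random variables hold with probability one. So that the conditions are meaningful, we take $X,Y,\epsilon_X,\epsilon_Y$ to be integrable and $\mathrm{Var}(\epsilon_Y\mid\epsilon_X)$ to be finite. The support of a real random variable is the smallest closed set that has probability one.

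## 2 PRIOR WORK

Pearl (1995) derived testable constraints on instruments for discrete variables. Newey et al (1999) studied identification through the regression in (C1). More recent tests for additive models use independence conditions instead (Guo et al 2024, 2026). There (L) reappears as a case that the tests cannot detect.

The only earlier proof of the characterization that we know is the original one. It computes the regression in (C1) in terms of $g_0(w)=E[g(Z)\mid f(Z)=w]$, and checks (C1) and (C2) separately under (L). For the converse, it differentiates to show that $g_0'$ is constant, infers that $g_0$ is linear, and then uses (C2) to pass from $g_0$ to $g$. Two of these steps need more than the stated hypotheses. The differentiability of $g_0$ does not follow from that of $f$ and $g$, and a constant derivative gives linearity only on an interval. Section 4 illustrates both points.

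Our argument leads to a form of Pexider's functional equation. Radó and Baker (1987) treat that equation on open connected domains, and Ger et al (2011) treat it almost everywhere on a quadrant. We use neither result. Two ideas in our last step are classical: a set of positive measure overlaps its small translates (Steinhaus 1920), and an additive function bounded on an interval is linear (Darboux 1880). See Kestelman (1947) and Ishiguro (1954) for closely related arguments. We prove both facts in the form that we need.

## 3 APPROACH

We treat the two conditions together. By the law of total variance, they say exactly that

$$g(Z)=A(X)+B(\epsilon_X) \tag{4}$$

for some functions $A$ and $B$. One direction of the theorem is then immediate, because $af(Z)+b=aX+(b-a\epsilon_X)$.

If one grants pointwise identities on intervals and differentiability of the unknown functions, as the original argument does, the other direction takes one line. Differentiating $g(z)=A(f(z)+u)+B(u)$ in $u$ and in $z$ gives $g'(z)=-B'(u)f'(z)$, and fixing $u$ gives (L).

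Our proof does not assume these things. It raises $f(Z)$ by $t$ or, alternatively, raises $\epsilon_X$ by $t$. The two changes produce the same $X$, so subtraction eliminates $A$.

### 3.1 THE SEMI-INSTRUMENT THEOREM

**Theorem 1** *In the model (1)–(3), let $(X,\epsilon_X)$ have a joint density.*

*(a) If the support of $f(Z)$ is an interval, then (C1) and (C2) both hold if and only if (L) holds.*

*(b) For an arbitrary support, (L) implies (C1) and (C2). These in turn imply*
$$g(Z)=af(Z)+b(f(Z)),$$
*where $a$ is a real number and $b$ is locally constant on the support of $f(Z)$.*

The proof is given in the appendix.

Part (a) applies, in particular, when $f$ is continuous and the support of $Z$ is an interval. If $f$ and $g$ are continuous, (L) extends to every point of the support of $Z$. The densities need not be continuous or positive on any interval, and $Z$ may be a vector.

### 3.2 SUPPORTS WITH GAPS

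The same subtraction shows which gaps are harmless. Here a gap is a bounded component of the complement of the support.

**Theorem 2** *In the model (1)–(3), let $(X,\epsilon_X)$ have a joint density. Let the density of $\epsilon_X$ be positive on an open interval of length $\ell\le\infty$ and zero elsewhere.*

*(a) If every gap in the support of $f(Z)$ is shorter than $\ell$, then (C1) and (C2) both hold if and only if (L) holds.*

*(b) Otherwise, the equivalence fails for some $g=\varphi\circ f$ with $\varphi$ smooth and bounded.*

This is also proved in the appendix. In particular, if $\epsilon_X$ has an everywhere positive density, the equivalence holds whatever the support of $f(Z)$.

## 4 EXAMPLES

### 4.1 A SUPPORT CONDITION IS NEEDED

Let $Z$ be uniform on $[0,1]\cup[3,4]$, let $\epsilon_X$ be uniform on $[-\frac12,\frac12]$, and let $N$ be standard normal, all independent. Put $f(z)=z$, $s(x)=x$ and $\epsilon_Y=\epsilon_X+N$. Choose a smooth $g$ that equals $0$ on $(-\infty,\frac32]$ and $1$ on $[\frac52,\infty)$.

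Every hypothesis printed in Chu et al (2001) holds. Since $g(Z)=g(X)$, we have

$$Y=X+g(X)+\epsilon_X+N.$$

Thus (C1) holds, and both variances in (C2) equal $1$. But (L) fails, because no linear function is $0$ on $[0,1]$ and $1$ on $[3,4]$.

### 4.2 THE REGRESSION NEED NOT BE DIFFERENTIABLE

Let $\rho$ be continuous and nowhere differentiable, with $|\rho|<1$. Give $Z$ the density $\frac12\bigl(1+\mathrm{sgn}(z)\rho(|z|)\bigr)$ on $[-1,1]$, and put $f(z)=z^2$ and $g(z)=z$. Then

$$E[g(Z)\mid f(Z)=w]=\sqrt w\,\rho(\sqrt w),$$

which is nowhere differentiable on $(0,1)$. A complete proof by differentiation would therefore need a separate regularity argument based on (C1) or (C2).

## 5 DISCUSSION

The simplification has two sources. First, one identity handles both conditions in both directions, so the auxiliary regression $g_0$ and the separate verifications disappear. Second, subtraction applies directly to almost sure identities, so no regularity argument is needed and all four differentiability hypotheses can be dropped. The tools used are the law of total variance, Fubini's theorem and continuity of translation in $L^1$.

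By Section 4.1, the statement exactly as printed admits no proof. Theorem 1(a) is that statement with its tacit interval assumption made explicit, and Theorem 1(b) adds no assumption to the printed ones. The simulation designs of Chu et al (2001) satisfy the interval assumption, so the correction does not affect them.

## Appendix

Write $W=f(Z)$ and $U=\epsilon_X$. These variables are independent, and both have densities because $(W,U)=(X-U,U)$. "Measure" and "a.e." refer to Lebesgue measure.

**Proof of Theorem 1.**

*Step 1: the two conditions are equivalent to (4).* By independence,

$$M:=E[Y\mid Z,U]=s(X)+g(Z)+h(U),$$

and $\mathrm{Var}(Y\mid Z,U)=\mathrm{Var}(\epsilon_Y\mid U)$ depends on $U$ alone. Conditioning on $(E[X\mid Z],U)$ is the same as conditioning on $(X,U)$. The law of total variance therefore gives

$$\mathrm{Var}(Y\mid E[X\mid Z],U)=\mathrm{Var}(Y\mid Z,U)+\mathrm{Var}(M\mid X,U).$$

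So (C2) holds exactly when $M$ is a function of $(X,U)$, and in that case $M=E[Y\mid X,U]$. Hence (C1) and (C2) both hold exactly when $M$ is a function of $X$ plus a function of $U$, which is (4). Since $W=X-U$, (L) implies (4).

*Step 2: subtract.* Assume (4). By Fubini's theorem, $g(Z)=A(W+u_0)+B(u_0)$ for some fixed $u_0$. Call this $\gamma(W)$, so that

$$\gamma(W)=A(W+U)+B(U). \tag{5}$$

Let $D$ be the set where the density of $U$ is positive. By Fubini again, the support of $W$ contains a Borel set $S$ of probability one such that each $w\in S$ satisfies $\gamma(w)=A(w+u)+B(u)$ for a.e. $u\in D$. When $w,w+t\in S$, subtracting the equation at $(w,u+t)$ from the one at $(w+t,u)$ gives

$$\gamma(w+t)-\gamma(w)=B(u)-B(u+t)\quad\text{for a.e. }u\in D\cap(D-t). \tag{6}$$

*Step 3: the increment is linear.* Choose $T\subseteq D$ of positive measure on which $B$ is bounded. There is a $\delta>0$ such that $F\cap(F-t)\cap(F-t')$ has positive measure for $F\in\{S,T\}$ and all $t,t'\in[0,\delta]$. Indeed, take a subset of $F$ of finite positive measure. By continuity of translation in $L^1$, each sufficiently small translate of this subset misses less than half of it.

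Thus, for each $t\in[0,\delta]$, pairs $w,w+t\in S$ exist. By (6) on $T\cap(T-t)$, they all give the same increment $c(t)=\gamma(w+t)-\gamma(w)$, and $|c(t)|\le2\sup_T|B|$. Choosing $w$ with $w,\ w+t,\ w+t+t'\in S$ shows that

$$c(t+t')=c(t)+c(t')\qquad(t,t'\ge0,\ t+t'\le\delta).$$

Put $a=c(\delta)/\delta$ and $d(t)=c(t)-at$. Since $d(\delta-t)=-d(t)$, the supremum of $|d|$ on $[0,\delta]$ equals its supremum on $[0,\delta/2]$. Since $d(2t)=2d(t)$, the first supremum is also twice the second. Both are finite, so $d=0$.

Consequently $\gamma(w)-aw$ takes the same value at any two points of $S$ at most $\delta$ apart. Assigning this value to all of $(w-\delta/2,w+\delta/2)$, for each $w\in S$, therefore defines a locally constant function $b$ on a neighborhood of the support of $W$. We have $g(Z)=aW+b(W)$, which proves (b). A locally constant function on an interval is constant, which proves (a). ∎

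**Proof of Theorem 2.**

(a) Assume (C1) and (C2), so that (5) and (6) hold. Equation (5) is symmetric under exchanging $(W,\gamma)$ with $(U,-B)$, and the support of $U$ is an interval. The argument following (5) therefore shows that $B(u)=-au+k$ for a.e. $u\in D$, for some constants $a,k$.

Now (6) gives $\gamma(w+t)-\gamma(w)=at$ whenever $w,w+t\in S$ and $0\le t<\ell$. So we can define $b$ as before, using the intervals $(w-\ell/2,w+\ell/2)$ for $w\in S$. Their union is an interval, because $S$ is dense in the support of $W$ and every gap is shorter than $\ell$. Hence $b$ is constant and (L) holds. The reverse implication is part of Theorem 1(b).

(b) Let $D=(j,j+\ell)$, and let $(p,q)$ be a gap with $q-p\ge\ell$. Choose a smooth $\varphi$ that equals $0$ on $(-\infty,p]$ and $1$ on $[q,\infty)$, and put $g=\varphi\circ f$. With probability one, $W\le p$ implies $X<q+j$, and $W\ge q$ implies $X>q+j$. So $g(Z)=\mathbf 1\{X>q+j\}$, which gives (4) and hence (C1) and (C2).

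However, $g(Z)$ takes each of the values $0$ and $1$ with positive probability, whereas $aW+b$ is either constant or has a density. Thus (L) fails. ∎
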